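\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title{Exact Thresholds for Neural Network-Based Change Point Detection under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of multiple changes in a nonparametric regression function with vector output, in the model of Geng and Michailidis. Their guarantees require each squared jump to exceed four times the total noise variance and, under finite moments, a spacing polynomial in the sample size $n$. We allow jumps of any fixed size and determine the critical spacing, including its constant. For independent inputs it is $(\log n)/I$, where $I$ is an explicit functional of the jump, the input law and the noise density. One procedure, which knows none of these, counts the changes correctly above this threshold. Below it every procedure fails, even one that knows all three. The noise needs only a moment of some positive order. For spacings of larger order than $\log n$, all $N$ changes are located with error $(1+o(1))(\log N)/(2D)$, where $D$ is the Chernoff information, and this constant is also optimal. We also obtain logarithmic spacing for mixing inputs, with the exact minimax constant under $\psi$-mixing and a symmetric positive noise density.
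\end{abstract}

\section{Introduction}

Change point analysis asks whether, and when, the mechanism behind a data sequence has changed. Online methods raise an alarm while data arrive. Offline methods, our subject, segment a completed record; see \cite{truong} for a survey. Their theory has two main questions. How close may the changes be if their number is to be recovered? How accurately can they then be located?

For shifts in a Gaussian mean, the answers are known up to constant factors \cite{frick,wyr,verzelen,pilliat}, and exact constants are available for detecting one bump or one change \cite{chan,verzelen}. Robust procedures extend several of the rates to heavy tails \cite{liyu,lcwy}. For one change between two known distributions, the best exponential rate for the probability of a large location error is governed by the Chernoff information \cite{korostelev,puhalskii}.

Less is known for nonparametric models. Mohr and Selk \cite{mohr} locate one change in a regression function with bounded error, and \cite{padilla} gives nearly optimal rates for changes in a density. Geng and Michailidis \cite{gm} use feed-forward networks to detect multiple changes in a regression function with $h$ outputs. They assume that each squared jump exceeds $4h\sigma^2$, where $\sigma^2$ is the noise variance per coordinate. With $l$ finite moments, their Theorem 4.2 requires spacing of order $n^{1/(\varrho(l-1))}$, for some $\varrho<1$, and gives error $O(n^{1/(l-1)})$. For sub-Gaussian data, their Theorem 4.3 requires spacing of order $(\log n)^{1/\varrho}$ and gives error $O(\log n)$. For dependent inputs, their Theorem 4.4 requires spacing of larger order than $\sqrt n$. The cross-fitting theory of Qian et al.\ \cite{qian} covers general learners. Its spacing condition and error bound are unspecified multiples of an accuracy parameter of order at least $\log n$. Bastian, Kutta and Langer \cite{bkl} monitor a regression function sequentially with networks under sub-Gaussian noise, and prove consistency on windows of larger order than $\log^2 n$. We know of no earlier result that gives the exact constants for this model, even when the noise law is known.

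Our contributions are the following.
\begin{enumerate}
\renewcommand{\labelenumi}{\Roman{enumi}.}
\item We give a procedure that needs no knowledge of the spacing, the jumps, the smoothness, the input law or the noise law (Algorithms \ref{alg:locate} and \ref{alg:detect}).
\item For independent inputs, we find the critical spacing with its constant, for every jump and every noise density with a moment of positive order (Theorem \ref{thm:count}). The procedure attains it, so not knowing the noise law costs nothing to first order.
\item We find the exact constant for locating all changes simultaneously (Theorem \ref{thm:locate}). The error is of order $\log N$, where $N$ is the number of changes.
\item For mixing inputs we reduce the spacing to order $\log n$. We also find the exact minimax constant over a prescribed function class, such as the compositional class of \cite{gm} (Theorem \ref{thm:dependent}).
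\end{enumerate}

Several ideas come from earlier work. Choosing the segmentation with fewest changes among those that pass local tests is the principle of \cite{frick}. Estimation by pairwise tests is due to Le Cam and Birg\'e; see \cite{birge}. Learning the noise density from residuals goes back to adaptive estimation \cite{stone}, and optimal error exponents for unknown laws to universal testing \cite{gutman,zeitouni}. The link between logarithmic windows and large deviations is the Erd\H{o}s--R\'enyi law \cite{erdos}. Our location rule adapts the interval estimators of \cite{huber,korostelev,puhalskii}.

Section \ref{sec:problem} introduces the model and the criterion function, and Section \ref{sec:algorithm} the algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:examples} evaluates the constants. A discussion and the proofs follow, with auxiliary lemmas in the Supplement.

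\section{Problem Formulation}\label{sec:problem}

We observe $X_i\in[0,1]^p$ and $Y_i\in\R^h$, $1\le i\le n$, with
\begin{equation}\label{eq:model}
Y_i=f_j(X_i)+\epsilon_i,\qquad \tau_{j-1}<i\le\tau_j,\quad 1\le j\le N+1,
\end{equation}
where $0=\tau_0<\dots<\tau_{N+1}=n$. Write
\[
\ell=\log n,\qquad \Delta_j=f_{j+1}-f_j,\qquad T_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j),
\]
and let $T$ be the shortest segment length. A choice of $N$, $(\tau_j)$ and $(f_j)$ is a \emph{configuration}. Each input has law $P$, and $X$ denotes a variable with this law. The noise has density $q$. The norm $\|\cdot\|$ is Euclidean.

For $u,d\in\R^h$, put
\[
\rho(u)=\int\sqrt{q(y)q(y-u)}\,dy,\qquad
\bar\rho(d)=\sup_{u\in\R^h}\frac{\rho(u)+\rho(d-u)}2 .
\]
We measure a jump $\Delta$ by two numbers:
\begin{align}
I(\Delta)&=-2\log\E\,\bar\rho(\Delta(X)),\label{eq:I}\\
D(\Delta)&=-\log\inf_{0<s<1}\E\int q(y)^{1-s}q(y-\Delta(X))^s\,dy.\label{eq:D}
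\end{align}
The first governs counting. The second is the Chernoff information between the two regimes and governs location. It may be infinite, in which case $1/D=0$.

\medskip\noindent\textbf{Criterion function:}
Given an integer resolution $J\ge3$, set $\lambda=\sqrt{\log J}$ and $\kappa=e^{-\lambda}$. Divide $[0,1]^p$ into $J^p$ equal cubes, called cells. The \emph{cell fit} on a time interval is constant on each cell. Its value there solves $\sum_i\arctan(Y_i-\mu)=0$ coordinatewise, where the sum runs over the times in the interval whose input lies in the cell. The value on an empty cell is zero.

Cut time into blocks of length $J^{p+4}$, the last possibly shorter. Let $\hat\epsilon_i$ be the residual of $Y_i$ from the cell fit on its block. With $\varphi_\lambda$ the density of $N(0,\lambda^{-2}\mathrm{Id})$, define
\begin{gather*}
\hat q(y)=\frac1n\sum_{i=1}^n\varphi_\lambda(y-\hat\epsilon_i),\qquad
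\hat L(y)=-\log(\hat q(y)+\kappa),\\
\hat\rho(u)=\int\sqrt{\hat q(y)\hat q(y-u)}\,dy+\frac2\lambda .
\end{gather*}
We smooth the responses to match: $\tilde Y_i=Y_i+\xi_i/\lambda$, where the $\xi_i$ are independent standard normal vectors drawn by the statistician.

Triangulate the grid of mesh $1/J$ without adding vertices. Let $\cN$ be the set of continuous functions $[0,1]^p\to\R^h$ that are affine on each simplex and have vertex values in $(J^{-1}\mathbb Z\cap[-J,J])^h$. Each is a feed-forward ReLU network, as is every continuous piecewise affine function \cite{arora}.

A \emph{pattern} is a sequence $\bg=(g_1,\dots,g_m)\in\cN^m$, $m\le\ell^2$, with at most three constant runs. Its test error on the window $(t,t+m]$ is
\[
E_t(\bg)=\sum_{i=1}^m\hat L\big(\tilde Y_{t+i}-g_i(X_{t+i})\big).
\]

\section{Detection Algorithm}\label{sec:algorithm}

\noindent\textbf{Notation and assumptions:}
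The dimensions, the laws of the inputs and the noise, and the constants below are fixed as $n\to\infty$. The configuration may vary arbitrarily with $n$, so the upper bounds are uniform over configurations. The letters $c,C$ denote positive constants that depend only on fixed quantities.

\begin{assumption}\label{as:signal}
For some $M>0$, $\E\|\Delta_j(X)\|^2\ge M$ for all $j$.
\end{assumption}
No relation between $M$ and the noise level is required.

\begin{assumption}\label{as:noise}
The inputs are strictly stationary. The $\epsilon_i$ are i.i.d.\ with density $q$ and independent of the inputs, and $\E\|\epsilon_1\|^\alpha<\infty$ for some $\alpha>0$.
\end{assumption}
The density may be skewed or discontinuous, and the coordinates of the noise may be dependent. Cauchy noise is allowed. Noise without a density is reduced to this case by first adding independent Gaussian noise to the responses.

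\begin{assumption}\label{as:smooth}
For some $K>0$ and $\beta\in(0,1]$, $\|f_j(x)\|\le K$ and $\|f_j(x)-f_j(x')\|\le K\|x-x'\|^\beta$ for all $j,x,x'$.
\end{assumption}
Compositions of H\"older functions are H\"older. The assumption therefore holds for the classes of \cite{sh} used in \cite{gm}.

\subsection{Single change point}

Suppose that an interval contains one change and that both regimes have been fitted. We do not maximize the likelihood. We slide a window of width $w$ until the best likelihood to its left matches the best likelihood to its right, and report its center.

\begin{algorithm}[H]
\caption{Location of one change}\label{alg:locate}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integers $a<b$, fits $\hat f,\hat f'$, integer width $w\ge0$.
\STATE For integers $v\in[a,b]$, compute
\[
\Lambda(v)=\sum_{a<i\le v}\big\{\hat L(\tilde Y_i-\hat f'(X_i))-\hat L(\tilde Y_i-\hat f(X_i))\big\}.
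\]
\STATE Find the smallest $t\in[a,b]$ with $\max_{v\le t}\Lambda(v)\ge\max_{v\ge t+w}\Lambda(v)$, where $\max\emptyset=-\infty$.
\STATE \textbf{Output:} $t+\lfloor w/2\rfloor$.
\end{algorithmic}
\end{algorithm}

\subsection{Multiple change points}

Two patterns of the same length $m$ are \emph{separated} if
\begin{equation}\label{eq:separated}
\sum_{t=0}^{n-m}\ \prod_{i=1}^m\hat\rho\big((g_i-g_i')(X_{t+i})\big)\le e^{-\sqrt\ell}.
\end{equation}
This relation is symmetric because $\hat\rho$ is even. A sequence in $\cN^n$ is \emph{rejected} if its restriction to some window $(t,t+m]$ is a pattern $\bg$ and some pattern $\bg'$ separated from $\bg$ has $E_t(\bg')\le E_t(\bg)$.

\begin{algorithm}[H]
\caption{Detection of multiple changes}\label{alg:detect}
\begin{algorithmic}[1]
\STATE Set $J=\max(3,\lceil\log\ell\rceil)$. Among the sequences in $\cN^n$ that are not rejected, choose one with fewest changes, and call them $\tilde\tau_1<\dots<\tilde\tau_{\hat N}$. If all sequences are rejected, set $\hat N=0$.
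\STATE Let $\tilde T$ be the shortest estimated segment length. Reset $J=\max(3,\lceil\log\min(\ell,\tilde T/\ell)\rceil)$, and recompute $\hat q$, $\hat L$ and the $\tilde Y_i$.
\STATE Let $\hat f_j$ be the cell fit on the middle third of the $j$th estimated segment. Put
\[
\hat D_j=-\log\inf_{0<s<1}\frac1n\sum_{i=1}^n\int\hat q(y-\hat f_j(X_i))^{1-s}\,\hat q(y-\hat f_{j+1}(X_i))^s\,dy
\]
and $w_j=\lceil(\log\hat N)/\hat D_j\rceil$, with $w_j=0$ if $\hat D_j=0$.
\STATE Obtain $\hat\tau_j$ from Algorithm \ref{alg:locate}, run between the rounded midpoints of the estimated segments $j$ and $j+1$, with $\hat f_j$, $\hat f_{j+1}$ and $w_j$.
\STATE \textbf{Output:} $\hat N$, the preliminary locations $\tilde\tau_j$, and the refined locations $\hat\tau_j$.
\end{algorithmic}
\end{algorithm}

A rejection involves at most three consecutive segments, and $|\cN|=n^{o(1)}$. Step 1 is therefore a shortest path problem of polynomial size, whose vertices are pairs of consecutive labeled segments.

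\subsection{Selection of the window size and detection threshold}

The user selects neither. Up to a safety margin, the left side of \eqref{eq:separated} bounds the expected number of mistakes made when two patterns are compared at every position in the record. We make a comparison only when this number is negligible. Since the sum uses the observed inputs, it accounts for windows with uninformative inputs at their actual frequency. No model for the inputs or their dependence is needed.

\section{Theoretical Analysis}\label{sec:theory}

Assumptions \ref{as:signal}--\ref{as:smooth} are in force, and $\gamma\in(0,1)$ is an arbitrary constant. The algorithm does not depend on $\gamma$. The lower bounds apply to all estimators, including those that know the laws of the inputs and the noise.

\begin{theorem}[Number of changes]\label{thm:count}
Let the inputs be independent.
\begin{enumerate}
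\item[(a)] If $T_jI(\Delta_j)\ge(1+\gamma)\log n$ for all $j$, then Algorithm \ref{alg:detect} satisfies
\[
\Prob\Big(\hat N=N,\ \ |\tilde\tau_j-\tau_j|\le(1+\gamma)\frac{\log n}{I(\Delta_j)}\ \text{ for all }j\Big)\to1 .
\]
\item[(b)] Let $P$ have no atoms. Let $f,f'$ be H\"older functions such that $\Delta=f'-f$ is nonzero in $L^2(P)$. There is a ReLU network $g$ with the following property. Fix any sufficiently large constant function $g^\dagger$. Let $\mathcal M_n$ consist of the configurations with $T\ge(1-\gamma)(\log n)/I(\Delta)$ that use only $f,f',g,g^\dagger$, and in which every change either leads from $f$ to $f'$ or involves $g^\dagger$. Then
\[
\sup_{\hat N}\ \min_{\mathcal M_n}\ \Prob(\hat N=N)\to0 .
\]
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:affinity}, $I(\Delta_j)\ge c$, so logarithmic spacing always suffices. Also $I\le\log4$ for every jump, because $\bar\rho\ge1/2$. For the jumps involving $g^\dagger$, $I$ tends to $\log4$ as $\|g^\dagger\|\to\infty$. The configurations in (b) thus satisfy $T_jI(\Delta_j)\ge(1-2\gamma)\log n$ for all $j$, and the condition in (a) is sharp for every pair of regimes.

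The next result covers spacings above the critical order. These include all spacings allowed in Theorems 4.2 and 4.3 of \cite{gm}.

\begin{theorem}[Locations]\label{thm:locate}
Let the inputs be independent and let $T/\log n\to\infty$.
\begin{enumerate}
\item[(a)] For every sequence $b_n\to\infty$, Algorithm \ref{alg:detect} satisfies
\[
\Prob\Big(\hat N=N,\ \ |\hat\tau_j-\tau_j|\le\Big(\frac1{2D(\Delta_j)}+\gamma\Big)\log N+b_n\ \text{ for all }j\Big)\to1 .
\]
\item[(b)] Fix $f,f'$ with $0<D=D(f'-f)<\infty$. Let $N\to\infty$ with $2(N+1)T\le n$. Over the configurations with $N$ changes and spacing at least $T$ that alternate between $f$ and $f'$,
\[
\sup_{\hat\tau}\ \min\ \Prob\Big(\max_j|\hat\tau_j-\tau_j|<(1-\gamma)\frac{\log N}{2D}\Big)\to0 .
\]
\end{enumerate}
\end{theorem}

In particular, the error is bounded in probability when $N$ is bounded.

For dependent inputs we use the standard mixing coefficients \cite{bradley}
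\[
\phi(k)=\sup|\Prob(B\mid A)-\Prob(B)|,\qquad
\psi(k)=\sup\Big|\frac{\Prob(B\mid A)}{\Prob(B)}-1\Big|.
\]
The suprema run over $t$ and over events $A\in\sigma(X_i:i\le t)$ and $B\in\sigma(X_i:i\ge t+k)$ of positive probability. Note that $\phi\le\psi$. Both tend to zero for finitely dependent sequences, and for Markov chains whose transition density is bounded above and away from zero.

\begin{theorem}[Dependent inputs and prescribed classes]\label{thm:dependent}
\leavevmode
\begin{enumerate}
\item[(a)] If $\phi(k)\to0$, there is a constant $C_0$ such that $T\ge C_0\log n$ implies
\[
\Prob\big(\hat N=N,\ \max_j|\tilde\tau_j-\tau_j|\le C_0\log n\big)\to1 .
\]
\item[(b)] Suppose that $\psi(k)\to0$ and that $q$ is positive and symmetric about zero. Let $\cG$ be a class of functions obeying Assumption \ref{as:smooth}, with four members at pairwise $L^2(P)$ distances at least $2\sqrt M$. Define
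\begin{gather*}
B(u)=-\lim_{m\to\infty}\frac1m\log\E\prod_{i=1}^m\rho(u(X_i)),\\
I_\cG=\inf\big\{B(g-f)+B(g-f'):\ f,f',g\in\cG,\ \E\|(f'-f)(X)\|^2\ge M\big\}.
\end{gather*}
These limits exist, and $0<I_\cG<\infty$. Consider configurations with all $f_j\in\cG$, and restrict $\cN$ to its members within uniform distance $1/\lambda$ of $\cG$. If $T\ge(1+\gamma)(\log n)/I_\cG$, then
\[
\Prob\Big(\hat N=N,\ \max_j|\tilde\tau_j-\tau_j|\le(1+\gamma)\frac{\log n}{I_\cG}\Big)\to1 .
\]
Over the configurations with $T\ge(1-\gamma)(\log n)/I_\cG$, in contrast, $\sup_{\hat N}\inf\Prob(\hat N=N)\to0$.
\end{enumerate}
\end{theorem}

\subsection{Remarks}

\emph{Saturation.} Since $I\le\log4$, the critical spacing in Theorem \ref{thm:count} is never below $\frac12\log_2n$, however strong the signal. To see why, let $g$ agree with $f$ on half of the input space and with $f'$ on the other half. With probability $4^{-T}$, $T$ inputs in the first half are followed by $T$ inputs in the second. The unchanged function $g$ then imitates a change from $f$ to $f'$.

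\emph{Known and unknown classes.} The H\"older constant of $g$ in Theorem \ref{thm:count}(b) depends on $\gamma$. That theorem is thus sharp when no particular H\"older radius is prescribed. Theorem \ref{thm:dependent}(b), which includes independent inputs, gives the constant for a prescribed class. Its four-member condition holds if $\cG$ contains the constants in $[-K_0,K_0]^h$ and $M\le hK_0^2/9$.

\emph{Dependence.} Theorem 4.4 of \cite{gm} asks only that certain covariances be smaller than a constant below one. This cannot suffice. It allows $X_i=X_1$ for all $i$ when the $f_j$ are small, and then a jump that vanishes on a set of positive probability is invisible with positive probability. Theorem \ref{thm:dependent} uses stronger assumptions than that statement does.

\section{Examples}\label{sec:examples}

We evaluate the constants analytically; no simulations are reported.

\emph{Gaussian noise.} For $N(0,\sigma^2\mathrm{Id})$ noise, $\rho(u)=\exp(-\|u\|^2/(8\sigma^2))$, and
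\[
D(\Delta)=-\log\E\exp\big(-\|\Delta(X)\|^2/(8\sigma^2)\big).
\]
The sum $\rho(u)+\rho(d-u)$ is maximal at $u=d/2$ exactly when $\|d\|\le4\sigma$. If $\sup_x\|\Delta(x)\|\le4\sigma$, therefore,
\[
I(\Delta)=-2\log\E\exp\big(-\|\Delta(X)\|^2/(32\sigma^2)\big).
\]
The output dimension does not appear in either formula.

\emph{Uniform noise.} For $h=1$ and noise uniform on an interval of length $W$, $\rho(u)=(1-|u|/W)_+$. Hence
\[
I(\Delta)=-2\log\Big(1-\frac{\E\min(|\Delta(X)|,W)}{2W}\Big).
\]
For small jumps this is linear in the jump, not quadratic. The algorithm obtains this gain without being told that the noise is uniform.

\emph{Finite variance.} If $\operatorname{Cov}(\epsilon_1)\preceq\sigma^2\mathrm{Id}$, projection on the direction of $u$ and the bound of \cite{nishiyama} give $\rho(u)\le(1+\|u\|^2/(4\sigma^2))^{-1/2}$. One of $u$ and $d-u$ has norm at least $\|d\|/2$, so $1-\bar\rho(d)\ge\|d\|^2/(64\sigma^2+4\|d\|^2)$. For independent inputs it is thus enough that
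\[
T\ge(1+\gamma)(32\sigma^2+8K^2)\frac{\log n}{M}.
\]

\section{Conclusion and Discussion}

In model \eqref{eq:model} with independent inputs, the critical spacing is $(\log n)/I$ and the optimal simultaneous location error is $(\log N)/(2D)$. Both can be attained without knowing the noise law, and heavy tails affect only the constants.

The results are asymptotic with fixed dimensions, and the remainder terms in our proofs decay very slowly. The procedure searches a finite family of networks; we do not analyze gradient training. The lower bounds for counting use on the order of $n/\log n$ changes, so a prior bound on $N$ might lower the threshold. We have not found the location constant when $T\asymp\log n$ or when the inputs are dependent, nor the analogue of Theorem \ref{thm:dependent}(b) for skewed noise. Autoregressions are excluded by Assumption \ref{as:noise}.

\section{Proof}

There is a unique $\theta\in\R^h$ with $\E\arctan(\epsilon_1-\theta)=0$ coordinatewise. Replacing $(f_j,\epsilon_i)$ by $(f_j+\theta,\epsilon_i-\theta)$ changes only $K$, so we assume $\theta=0$. For symmetric noise this holds already. Put
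\[
\tilde\epsilon_i=\epsilon_i+\xi_i/\lambda,\qquad q_\lambda=q*\varphi_\lambda,\qquad L=-\log(q_\lambda+\kappa),
\]
and define $\rho_\lambda$ as $\rho$ with $q_\lambda$ in place of $q$. The event $\Omega_n$ is that of Lemma \ref{lem:noise}. ``With high probability'' means with probability tending to one.

\subsection{Upper bounds in Theorems \ref{thm:count} and \ref{thm:dependent}}

Here $J=\lceil\log\ell\rceil$. Interpolating the rounded vertex values of $f_j$ gives $f_j^*\in\cN$ with $\sup_x\|f_j^*(x)-f_j(x)\|=O(J^{-\beta})$. For large $n$, this network also belongs to the restricted family of Theorem \ref{thm:dependent}(b). Let $\mathbf f^*\in\cN^n$ equal $f_j^*$ on the $j$th segment. Since $\log|\cN|\le h(J+1)^p\log(2J^2+1)$, the number of pairs of patterns is $\exp(\ell^{o(1)})$.

\begin{lemma}\label{lem:duel}
Let $T\ge c\ell$. With high probability the following holds for all windows $(t,t+m]$. If the restriction of $\mathbf f^*$ to the window is a pattern $\bg$, and $\bg'$ is separated from $\bg$, then $E_t(\bg)<E_t(\bg')$.
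\end{lemma}

\begin{proof}
Put $u_{t,i}=(g_i-g_i')(X_{t+i})$. The residuals of $\bg$ and $\bg'$ are within $O(J^{-\beta})$ of $\tilde\epsilon_{t+i}$ and $\tilde\epsilon_{t+i}+u_{t,i}$, respectively. On $\Omega_n$, \eqref{eq:loss} gives
\[
E_t(\bg)-E_t(\bg')\le V_t:=\sum_{i=1}^m\big\{L(\tilde\epsilon_{t+i})-L(\tilde\epsilon_{t+i}+u_{t,i})+2\lambda^{-2}\big\}.
\]
Given the inputs, the summands are independent. By \eqref{eq:mgf} with $s=1/2$, for large $n$,
\[
\Prob(V_t\ge0\mid X_1,\dots,X_n)\le\prod_{i=1}^m e^{\lambda^{-2}}\big(\rho_\lambda(u_{t,i})+C\lambda^{-3/2}\big)
\le\prod_{i=1}^m\big(\rho_\lambda(u_{t,i})+\lambda^{-1}\big).
\]
Consider the pairs for which the last product, summed over all $t$, is at most $e^{-\sqrt\ell}$. This collection depends only on the inputs. By \eqref{eq:sandwich}, it contains every separated pair on $\Omega_n$. A conditional union bound shows that the failure probability is at most $\Prob(\Omega_n^c)+\exp(\ell^{o(1)}-\sqrt\ell)\to0$.
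\end{proof}

For $g,g'\in\cN$ and integers $r,r'\ge0$, let $u_1,\dots,u_{2r+2r'}$ consist, in this order, of $r$ copies of $g-f_j^*$, $r$ copies of $g-f_{j+1}^*$, $r'$ copies of $g'-f_{j+1}^*$ and $r'$ copies of $g'-f_{j+2}^*$. For $j=N$ we allow only $r'=0$. Define
\[
A_j(g,g',r,r')=\E\prod_{i=1}^{2r+2r'}\big(\rho_\lambda(u_i(X_i))+3/\lambda\big).
\]

\begin{proposition}\label{prop:count}
Let $I_j\in[c,C]$ be numbers such that
\begin{equation}\label{eq:A}
A_j(g,g',r,r')\le n^{o(1)}\exp(-rI_j-r'I_{j+1})
\end{equation}
uniformly in $j,g,g'$ and in $r,r'=O(\ell)$. If $T_jI_j\ge(1+\gamma)\ell$ for all $j$, then with high probability $\hat N=N$ and $|\tilde\tau_j-\tau_j|\le(1+\gamma)\ell/I_j$ for all $j$.
\end{proposition}

\begin{proof}
Each quantity $A_j(g,g',r,r')$ corresponds to a pair of patterns, one with runs $g,g'$ and the other with runs $f_j^*,f_{j+1}^*,f_{j+2}^*$. We use \eqref{eq:sandwich}, stationarity, Markov's inequality and a union bound over the distinct pairs. With high probability, the left side of \eqref{eq:separated} is at most $ne^{\sqrt\ell}A_j(g,g',r,r')$ for all these pairs. By \eqref{eq:A}, such a pair with $r,r'=O(\ell)$ is then separated whenever
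\begin{equation}\label{eq:enough}
rI_j+r'I_{j+1}\ge(1+\gamma)\ell .
\end{equation}
Work on this event and on the event of Lemma \ref{lem:duel}.

The sequence $\mathbf f^*$ is not rejected, so $\hat N\le N$. The sequence chosen by the algorithm is not separated from $\mathbf f^*$ on any window, since otherwise $\mathbf f^*$ would reject it.

Let $z_j$ be the point of $\{0,\tilde\tau_1,\dots,\tilde\tau_{\hat N},n\}$ nearest to $\tau_j$, taking the left one in a tie. Then $z_j$ is nondecreasing in $j$. Put $r_j=|z_j-\tau_j|$ and $R_j=\lceil(1+\gamma)\ell/I_j\rceil\le T_j$. The chosen sequence is constant on $W_j=(\tau_j-r_j,\tau_j+r_j]$.

If $r_j\ge R_j$, then \eqref{eq:enough} with $(r,r')=(R_j,0)$ gives separation on $(\tau_j-R_j,\tau_j+R_j]$, which is impossible. Hence $r_j<R_j$, and so $\tau_{j-1}<z_j<\tau_{j+1}$. In particular $z_j$ is an estimated change.

Suppose that $z_j=z_{j+1}$. This point then lies between $\tau_j$ and $\tau_{j+1}$. So $W_j$ and $W_{j+1}$ are adjacent, and $r_j+r_{j+1}=\tau_{j+1}-\tau_j$. It follows that
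\[
r_jI_j+r_{j+1}I_{j+1}\ge\max(T_j,T_{j+1})\min(I_j,I_{j+1})\ge(1+\gamma)\ell .
\]
Now \eqref{eq:enough} gives separation on $W_j\cup W_{j+1}$, which is again impossible.

Thus $z_1<\dots<z_N$. Therefore $\hat N=N$, $\tilde\tau_j=z_j$ and $r_j\le R_j-1<(1+\gamma)\ell/I_j$.
\end{proof}

It remains to verify \eqref{eq:A} in each setting. By Lemma \ref{lem:affinity}(i), uniformly in $g,j,x$,
\begin{equation}\label{eq:replace}
\rho_\lambda((g-f_j^*)(x))+3/\lambda\le\rho((g-f_j)(x))+o(1).
\end{equation}
Since $\rho$ is even, the definition of $\bar\rho$ gives
\begin{equation}\label{eq:amgm}
\E\rho((g-f_j)(X))+\E\rho((g-f_{j+1})(X))\le2\,\E\bar\rho(\Delta_j(X)).
\end{equation}

\emph{Theorem \ref{thm:count}(a).} Independence, \eqref{eq:replace}, \eqref{eq:amgm} and the arithmetic--geometric mean inequality yield
\[
A_j(g,g',r,r')\le\big(\E\bar\rho(\Delta_j(X))+o(1)\big)^{2r}\big(\E\bar\rho(\Delta_{j+1}(X))+o(1)\big)^{2r'}.
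\]
As $\bar\rho\ge1/2$ and $r,r'=O(\ell)$, the $o(1)$ terms contribute a factor $n^{o(1)}$. So \eqref{eq:A} holds with $I_j=I(\Delta_j)\in[c,\log4]$.

\emph{Theorem \ref{thm:dependent}(a).} Take $c_0$ from Lemma \ref{lem:affinity}(ii), and fix $k$ with $\phi(k)\le c_0/4$. In each of the four runs, keep the factors in positions $k,2k,\dots$ and bound the others by $1+o(1)$. The retained times are at least $k$ apart. For $0\le F\le b$,
\begin{equation}\label{eq:phi}
\E\big[F(X_{t'})\mid X_i,\ i\le t\big]\le\E F(X)+b\,\phi(k)\qquad(t'\ge t+k).
\end{equation}
Successive conditioning and \eqref{eq:amgm} give
\[
A_j(g,g',r,r')\le n^{o(1)}(1-c_0/2)^{2\lfloor r/k\rfloor+2\lfloor r'/k\rfloor}.
\]
So \eqref{eq:A} holds with $I_j=c_0/k$, and we may take $C_0=2k/c_0$.

\emph{Theorem \ref{thm:dependent}(b), upper bound.} The function $\rho$ is positive and continuous, so $\rho\ge\rho_0>0$ on the ball of radius $2K$. Fix $k$ with $\psi(k)\le1/2$. Let $F$ and $G$ be products of factors $\rho(u_i(X_i))\in[\rho_0,1]$ over two consecutive time intervals. Deleting the first $k$ factors of $G$ multiplies it by a number in $[1,\rho_0^{-k}]$. Hence
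\begin{equation}\label{eq:decouple}
\tfrac12\rho_0^k\,\E F\,\E G\le\E FG\le\tfrac32\rho_0^{-k}\,\E F\,\E G .
\end{equation}
Thus $a_m=\log\E\prod_{i\le m}\rho(u(X_i))$ satisfies $|a_{m+m'}-a_m-a_{m'}|\le C$. By Fekete's lemma, applied to $a_m+C$ and $C-a_m$, the limit $B(u)$ exists and
\begin{equation}\label{eq:pressure}
|a_m+mB(u)|\le C\qquad\text{for all $m$ and all $u\in\cG-\cG$}.
\end{equation}
Clearly $I_\cG\le2\log(1/\rho_0)$. For any triple in the definition of $I_\cG$, \eqref{eq:amgm} and Lemma \ref{lem:affinity}(ii) show that $\E\rho(u(X))\le1-c_0$ for $u=g-f$ or for $u=g-f'$. Successive conditioning with \eqref{eq:phi} then gives $B(u)\ge c$. So $I_\cG>0$.

Each network in the restricted family is within $1/\lambda$ of a member of $\cG$. By \eqref{eq:replace}, uniform continuity and $\rho\ge\rho_0$, each factor in $A_j$ is at most $1+o(1)$ times the corresponding factor $\rho(u(X_i))$ formed from members of $\cG$. Apply \eqref{eq:decouple} at the three junctions and \eqref{eq:pressure} on the four runs. This gives \eqref{eq:A} with $I_j=I_\cG$. \qed

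\subsection{Lower bounds in Theorems \ref{thm:count} and \ref{thm:dependent}}

In both settings $\psi(k)\to0$. Fix functions $f,f',g$, a function $g^\dagger$ different from all three, and an integer $T\asymp\ell$. Consider two laws for $2T$ consecutive observations. Under $p_0$ the regression function is $g$ throughout. Under $p_1$ it is $f$ for $T$ steps and then $f'$. We regard $p_0$ and $p_1$ as densities with respect to the input law times Lebesgue measure, and put $\omega=\int\min(p_0,p_1)$.

Concatenate $k_n=\lfloor n/(4T)\rfloor$ stretches. Stretch $k$ has $T$ observations from $g^\dagger$, followed by $2T$ observations of type $p_{b_k}$, where $b_1,\dots,b_{k_n}$ are independent fair bits. Use $g^\dagger$ for the rest of the record. The spacing is at least $T$, and $N=2k_n+\sum_kb_k$.

\begin{lemma}\label{lem:copies}
If $k_n\omega\to\infty$, then $\sup_{\hat N}\Prob(\hat N=N)\to0$ under this prior.
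\end{lemma}

\begin{proof}
Condition on the inputs, and let $\omega_k$ be the overlap of the two possible laws of the responses in stretch $k$. Each law is a mixture that gives weight $\omega_k$ to a component common to both. Let $U$ be the set of stretches drawn from the common component. Given the data, $U$ and the bits outside $U$, the bits in $U$ are still independent and fair. The largest atom of their sum is at most $(1+|U|)^{-1/2}$. Hence $\Prob(\hat N=N)\le\E(1+|U|)^{-1/2}$.

We have $\E\omega_k=\omega$, and $\E\omega_k\omega_{k'}\le(1+\psi(T))\omega^2$ for $k\ne k'$. So $|U|$ has mean $k_n\omega$ and variance at most $k_n\omega+\psi(T)(k_n\omega)^2$. By Chebyshev's inequality, $|U|\to\infty$ in probability.
\end{proof}

To bound $\omega$, let $A=\int\sqrt{p_0p_1}$, let $R$ be the law with density $\sqrt{p_0p_1}/A$, and let $S=\log(p_0/p_1)$. Jensen's inequality gives
\begin{equation}\label{eq:tilt}
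\omega=A\,\E_Re^{-|S|/2}\ge A\exp(-\E_R|S|/2).
\end{equation}
Define
\[
\dot\rho(u)=\int\sqrt{q(y)q(y-u)}\,\log\frac{q(y-u)}{q(y)}\,dy,
\]
where the integrand is zero if either density vanishes. For $k=1,2$, the function $\sqrt{ab}\,(\log(a/b))^k$ extends continuously to $[0,\infty)^2$ and is bounded in absolute value by $C(a+b)$. Translation is continuous in $L^1$, so $\dot\rho$ is bounded and, by the generalized dominated convergence theorem, continuous. A change of variables shows that $\dot\rho$ is odd.

\emph{Theorem \ref{thm:count}(b).} For a measurable function $g$, put
\begin{gather*}
a(g)=\E\rho((g-f)(X)),\qquad a'(g)=\E\rho((g-f')(X)),\\
\mu(g)=\frac{\E\dot\rho((g-f)(X))}{a(g)}+\frac{\E\dot\rho((g-f')(X))}{a'(g)} .
\end{gather*}
Here $A=(a(g)a'(g))^T$, and $R$ is a product measure. Under $R$, the variable $S$ has mean $T\mu(g)$ and variance $O(T)$. If $a(g),a'(g)>0$, then \eqref{eq:tilt} gives
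\begin{equation}\label{eq:omega}
-\log\omega\le T\big\{-\log(a(g)a'(g))+|\mu(g)|/2\big\}+O(\sqrt T).
\end{equation}

We now choose $g$ so that the term in braces is close to $I(\Delta)$. Fix $\eta\in(0,1/4)$. Let $u(x)$ be the first point, in an enumeration of $\mathbb Q^h$, such that $v(x)=\Delta(x)-u(x)$ satisfies
\[
\rho(u(x))+\rho(v(x))>2\bar\rho(\Delta(x))-2\eta .
\]
Lyapunov's convexity theorem states that a finite atomless vector measure has convex range. It provides a set $H\subset[0,1]^p$ that carries exactly half of the $P$-integral of each of $\rho(u)$, $\rho(v)$, $\dot\rho(u)$ and $\dot\rho(v)$. Put $g_0=f+u$ on $H$ and $g_0=f+v$ off $H$. Then $g_0-f'$ equals $-v$ on $H$ and $-u$ off $H$. Since $\rho$ is even and $\dot\rho$ is odd,
\[
a(g_0)=a'(g_0)\ge\E\bar\rho(\Delta(X))-\eta,\qquad \mu(g_0)=0 .
\]
ReLU networks approximate $g_0$ in $P$-probability. The functionals $a,a',\mu$ converge along such an approximation, because $\rho$ and $\dot\rho$ are bounded and continuous. Taking $\eta$ small, we obtain a network $g$ for which the term in braces in \eqref{eq:omega} is at most $(1+\gamma)I(\Delta)$. With $T=\lceil(1-\gamma)\ell/I(\Delta)\rceil$, this gives $\omega\ge n^{-1+\gamma^2-o(1)}$. Lemma \ref{lem:copies} completes the proof.

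\emph{Theorem \ref{thm:dependent}(b), lower bound.} Choose $f,f',g$ as in the definition of $I_\cG$, with $B(g-f)+B(g-f')\le(1+\gamma)I_\cG$. Each of them is at distance less than $\sqrt M$ from at most one of the four given members of $\cG$. One of these members, $g^\dagger$, is therefore at distance at least $\sqrt M$ from all three. So our configurations satisfy Assumption \ref{as:signal}.

Take $T=\lceil(1-\gamma)\ell/I_\cG\rceil$. By \eqref{eq:decouple} and \eqref{eq:pressure}, $A\ge cn^{-1+\gamma^2}$. Symmetry of $q$ makes $\dot\rho$ even, and hence zero. Under $R$ and given the inputs, the $2T$ terms of $S$ are thus independent and centered, with second moments at most $C/\rho_0$. So $\E_R|S|=O(\sqrt T)$, and \eqref{eq:tilt} gives $\omega\ge n^{-1+\gamma^2-o(1)}$. Lemma \ref{lem:copies} applies again. \qed

\subsection{Proof of Theorem \ref{thm:locate}}

\emph{Part (a).} We may assume $N\ge1$. By Theorem \ref{thm:count}(a), with high probability $\hat N=N$ and $\max_j|\tilde\tau_j-\tau_j|=O(\ell)=o(T)$. On this event, each middle third lies in the corresponding true segment and has length at least $T/4$. The $j$th search interval contains $\tau_j$ and lies in $(\tau_{j-1},\tau_{j+1})$.

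On the same event, the new resolution differs by at most one from $\lceil\log\min(\ell,T/\ell)\rceil$. By a union bound over these three values, we may treat $J$ as deterministic, with
\[
J\to\infty,\qquad J=\ell^{o(1)},\qquad T\ge e^{J-2}\ell .
\]

\emph{The fits.} Let $\mathcal X_n$ be the union of the cells of probability at least $J^{-p-1}$. Then $P(\mathcal X_n^c)\le1/J$. A fixed interval of length at least $T/4$ puts at least $TJ^{-p-1}/8$ inputs in a fixed such cell, except with probability $\exp(-cTJ^{-p-1})$. Since $TJ^{-p-3}/\ell\to\infty$, we can apply Lemma \ref{lem:cell} with a union bound over all these cells and all such intervals within a segment. With high probability,
\begin{equation}\label{eq:fits}
\max_j\sup_{x\in\mathcal X_n}\|\hat f_j(x)-f_j(x)\|\le CJ^{-\beta}.
\end{equation}

\emph{The widths.} Write $D_j=D(\Delta_j)$ and $\pi_j=e^{-D_j}$. By Lemma \ref{lem:affinity}(ii), $\pi_j\le1-c_0$. The integral in the definition of $\hat D_j$ lies in $[0,1]$ and depends on $X_i$ only through its cell. The cell frequencies converge to the cell probabilities in $\ell_1$. Replacing the sample average by a $P$-expectation therefore changes $e^{-\hat D_j}$ by $o_{\Prob}(1)$, uniformly in $j$.

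By \eqref{eq:fits}, \eqref{eq:sandwich} and continuity of translation, the laws $P(dx)\hat q(y-\hat f_j(x))\,dy$ and $P(dx)q(y-f_j(x))\,dy$ are at $L^1$ distance $o_{\Prob}(1)$, uniformly in $j$. Lemma \ref{lem:affinity}(iii) now gives $\max_j|e^{-\hat D_j}-\pi_j|=o_{\Prob}(1)$. The map $\pi\mapsto1/\log(1/\pi)$ is uniformly continuous on $[0,1-c_0/2]$. Hence, uniformly in $j$,
\begin{equation}\label{eq:width}
w_j=\big(1/D_j+o_{\Prob}(1)\big)\log N+O(1).
\end{equation}

\emph{The likelihood.} Let $\Lambda_j$ be the process used for the $j$th change. Let $d_j$ be the largest value of $|v-\tau_j|$ such that $\Lambda_j(v)\ge\Lambda_j(\tau_j)$. On $\Omega_n$ and \eqref{eq:fits}, the increment of $\Lambda_j$ at a time $i>\tau_j$ is at most
\[
Z_i=\begin{cases}
L(\tilde\epsilon_i)-L(\tilde\epsilon_i+\Delta_j(X_i))+2\lambda^{-2},&X_i\in\mathcal X_n,\\
\log(1+\lambda^h/\kappa),&X_i\notin\mathcal X_n .
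\end{cases}
\]
Here we used \eqref{eq:loss} and $\hat q\le\lambda^h$. The $Z_i$ involve no estimated quantity, so they are i.i.d.

Fix $\eta\in(0,c_0/6)$. Note that $(1+\lambda^h/\kappa)/J\to0$. By \eqref{eq:mgf} and Lemma \ref{lem:affinity}(i) and (iii), for large $n$ and every $j$ there is $s\in[\eta,1-\eta]$ with $\E e^{sZ_i}\le\pi_j+3\eta<1$. The maximal inequality for nonnegative supermartingales gives
\[
\Prob\Big(\sum_{i=\tau_j+1}^{\tau_j+m}Z_i\ge0\ \text{ for some }m\ge d\Big)\le(\pi_j+3\eta)^d .
\]
The same argument applies to the left of $\tau_j$, with $-\Delta_j$ in place of $\Delta_j$, and $D(-\Delta_j)=D_j$. Choose $\eta$ so small that $1/\log(1/(\pi_j+3\eta))\le1/D_j+\gamma/2$ for all $j$. A union bound shows that, except with probability $2e^{-\sqrt{b_n}}+o(1)$,
\begin{equation}\label{eq:excursion}
d_j\le\big(1/D_j+\gamma/2\big)\big(\log N+\sqrt{b_n}\big)\qquad\text{for all }j.
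\end{equation}

\emph{The location rule.} Put $x_j=(d_j+1-w_j)_+$. If $t\ge\tau_j+x_j$, the left maximum in Algorithm \ref{alg:locate} is at least $\Lambda_j(\tau_j)$, while the right maximum is smaller than $\Lambda_j(\tau_j)$. If $t\le\tau_j-w_j-x_j$, the roles are reversed. The selected $t$ thus lies in $(\tau_j-w_j-x_j,\tau_j+x_j]$, and
\[
|\hat\tau_j-\tau_j|\le w_j/2+x_j=\max\big(w_j/2,\ d_j+1-w_j/2\big).
\]
Substituting \eqref{eq:width} and \eqref{eq:excursion} proves (a).

\emph{Part (b).} We use Chernoff's theorem \cite{chernoff}; see \cite{nussbaum} for laws with different supports. If $\pi=\inf_{0<s<1}\int p_0^{1-s}p_1^s>0$, then the Bayes error for deciding between $p_0^{\otimes w}$ and $p_1^{\otimes w}$ with equal priors is $\pi^{w}e^{o(w)}$ as $w\to\infty$.

Let $w=\lceil(1-\gamma)(\log N)/D\rceil$, which is at most $T$ for large $n$. Draw the $\tau_j$ independently and uniformly from $\{2jT,2jT+w\}$. The spacing is at least $T$. An estimator with all errors below $w/2$ solves $N$ independent testing problems. Each has Bayes error $e^{-wD+o(w)}\ge N^{-1+\gamma/2}$. The posterior factorizes, so the probability of solving all of them is at most $(1-N^{-1+\gamma/2})^N\to0$. \qed

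\begin{thebibliography}{99}
\bibitem{arora} R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.
\bibitem{bkl} P. Bastian, T. Kutta and S. Langer. Sequential monitoring of concept drift with neural networks. arXiv:2612.01521.
\bibitem{birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{bradley} R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surveys} 2, 2005.
\bibitem{chan} H. P. Chan and G. Walther. Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23, 2013.
\bibitem{chernoff} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 1952.
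\bibitem{erdos} P. Erd\H{o}s and A. R\'enyi. On a new law of large numbers. \emph{J. Analyse Math.} 23, 1970.
\bibitem{frick} K. Frick, A. Munk and H. Sieling. Multiscale change point inference. \emph{J. R. Stat. Soc. B} 76, 2014.
\bibitem{gm} J. Geng and G. Michailidis. Neural network-based change point detection for large-scale time-evolving data. arXiv:2503.09541.
\bibitem{gutman} M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. \emph{IEEE Trans. Inform. Theory} 35, 1989.
\bibitem{huber} P. J. Huber. Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10, 1968.
\bibitem{korostelev} A. P. Korostelev. Minimax large deviations risk in change-point problems. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{lcwy} M. Li, Y. Chen, T. Wang and Y. Yu. Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.
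\bibitem{liyu} M. Li and Y. Yu. Adversarially robust change point detection. \emph{NeurIPS}, 2021.
\bibitem{padilla} O. H. Madrid Padilla, Y. Yu, D. Wang and A. Rinaldo. Optimal nonparametric multivariate change point detection and localization. arXiv:1910.13289.
\bibitem{mohr} M. Mohr and L. Selk. Estimating change points in nonparametric time series regression models. arXiv:1909.07178.
\bibitem{nishiyama} T. Nishiyama. A tight lower bound for the Hellinger distance with given means and variances. arXiv preprint, 2020.
\bibitem{nussbaum} M. Nussbaum and A. Szko\l a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37, 2009.
\bibitem{pilliat} E. Pilliat, A. Carpentier and N. Verzelen. Optimal multiple change-point detection for high-dimensional data. arXiv:2011.07818.
\bibitem{puhalskii} A. Puhalskii and V. Spokoiny. On large-deviation efficiency in statistical inference. \emph{Bernoulli} 4, 1998.
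\bibitem{qian} C. Qian, G. Wang, Z. Wang and C. Zou. Changepoint detection in complex models: cross-fitting is needed. arXiv:2411.07874.
\bibitem{sh} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
\bibitem{stone} C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 1975.
\bibitem{truong} C. Truong, L. Oudre and N. Vayatis. Selective review of offline change point detection methods. \emph{Signal Processing} 167, 2020.
\bibitem{verzelen} N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 2023.
\bibitem{wyr} D. Wang, Y. Yu and A. Rinaldo. Univariate mean change point detection: penalization, CUSUM and optimality. arXiv:1810.09498.
\bibitem{zeitouni} O. Zeitouni and M. Gutman. On universal hypotheses testing via large deviations. \emph{IEEE Trans. Inform. Theory} 37, 1991.
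\end{thebibliography}

\section{Supplement}

\subsection{Affinities}

\begin{lemma}\label{lem:affinity}
\leavevmode
\begin{enumerate}
\item[(i)] The function $\rho$ is even and uniformly continuous, and vanishes at infinity. As $\lambda\to\infty$, $\|q_\lambda-q\|_1\to0$ and $\sup_u|\rho_\lambda(u)-\rho(u)|\to0$.
\item[(ii)] There is $c_0>0$ such that $\E\rho(\Delta(X))\le1-c_0$ and $\E\bar\rho(\Delta(X))\le1-c_0$ whenever $\sup_x\|\Delta(x)\|\le2K$ and $\E\|\Delta(X)\|^2\ge M$.
\item[(iii)] For probability densities $p_0,p_1$, put $F(s)=\int p_0^{1-s}p_1^s$, and let $0<\eta\le1/2$. Then $\inf_{[\eta,1-\eta]}F\le\inf_{(0,1)}F+2\eta$. If each density is replaced by another within $L^1$ distance $\zeta\le1$, then $F$ changes by at most $2\zeta^\eta$ on $[\eta,1-\eta]$. Consequently $\inf_{(0,1)}F$ is uniformly continuous in $(p_0,p_1)$ for the $L^1$ distance.
\end{enumerate}
\end{lemma}

\begin{proof}
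(iii) The function $F$ is convex with values in $[0,1]$, so $F((1-2\eta)s+\eta)\le F(s)+2\eta$. The perturbation bound follows from $|a^s-b^s|\le|a-b|^s$ and H\"older's inequality.

(i) The function $\rho$ is the autocorrelation of $\sqrt q\in L^2$, which gives the first sentence. The kernels $\varphi_\lambda$ form an approximate identity, so $q_\lambda\to q$ in $L^1$. Now apply (iii) with $\eta=1/2$.

(ii) A probability density is not periodic, so $\rho(u)<1$ for $u\ne0$. By (i), $b=\sup\{\rho(u):\|u\|^2\ge M/8\}<1$. If $\|d\|^2\ge M/2$, then both $\rho(d)$ and $\bar\rho(d)$ are at most $(1+b)/2$. Finally, $\Prob(\|\Delta(X)\|^2\ge M/2)\ge M/(8K^2)$.
\end{proof}

\subsection{Cell fits and the noise density}

\begin{lemma}\label{lem:cell}
Fix a time interval inside the $j$th segment, and a cell. Condition on the inputs, and suppose that $m$ inputs of the interval lie in the cell. For large $J$, the cell fit is within $CJ^{-\beta}$ of $f_j$ throughout the cell, except with probability at most $2h\exp(-cm/J^2)$.
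\end{lemma}

\begin{proof}
Work with one coordinate. The oscillation of $f_j$ on the cell is at most $z=K(\sqrt p/J)^\beta$. If the fit exceeds $f_j(x)+2z$ at some $x$ in the cell, then monotonicity of the score gives $\sum_i\arctan(\epsilon_i-z)>0$. The map $t\mapsto\E\arctan(\epsilon_1-t)$ vanishes at zero and has a negative derivative there. The summands are therefore bounded and independent, with mean at most $-cz\le-c'/J$. Apply Hoeffding's inequality, and repeat for the other sign and the other coordinates.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $J\to\infty$ be deterministic with $J=\ell^{o(1)}$, and let $T\ge c\ell$. There are events $\Omega_n$ with $\Prob(\Omega_n)\to1$ on which
\begin{gather}
\|\hat q-q_\lambda\|_1\le C\lambda^{-3},\qquad \rho_\lambda+1/\lambda\le\hat\rho\le\rho_\lambda+3/\lambda,\label{eq:sandwich}\\
|\hat L(y')-L(y)|\le\lambda^{-2}\qquad\text{whenever }\|y-y'\|\le J^{-\beta/2}.\label{eq:loss}
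\end{gather}
Moreover, for all $u\in\R^h$ and $s\in(0,1)$,
\begin{equation}\label{eq:mgf}
\E e^{s\{L(\tilde\epsilon_1)-L(\tilde\epsilon_1+u)\}}\le\int q_\lambda(y)^{1-s}q_\lambda(y+u)^s\,dy+C\lambda^{-3s}.
\end{equation}
\end{lemma}

\begin{proof}
The moments $\E\|\tilde\epsilon_1\|^\alpha$ are bounded in $\lambda$. Splitting at the radius $\lambda^{3/\alpha}$ gives
\begin{equation}\label{eq:tail}
\int\min(q_\lambda,\kappa)\le C\kappa\lambda^{3h/\alpha}+C\lambda^{-3}\le C'\lambda^{-3}.
\end{equation}
Since $(a+\kappa)^s\le a^s+\kappa^s$, the left side of \eqref{eq:mgf} is at most
\[
\int q_\lambda(y)^{1-s}q_\lambda(y+u)^s\,dy+\int q_\lambda\Big(\frac\kappa{q_\lambda+\kappa}\Big)^s .
\]
By Jensen's inequality, the last term is at most $(\int\min(q_\lambda,\kappa))^s$. This proves \eqref{eq:mgf}.

Next, group the observations by block and cell. The blocks that contain a change cover a fraction at most $J^{p+4}/T=O(1/J)$ of the record. The groups with fewer than $J^3$ members cover a fraction $O(1/J)$. Lemma \ref{lem:cell} applies to every other group, with failure probability at most $2he^{-cJ}$. The expected fraction of indices with $\|\hat\epsilon_i-\epsilon_i\|>CJ^{-\beta}$ is therefore $O(1/J)$.

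The kernel $\varphi_\lambda$ is bounded by $\lambda^h$ and has Lipschitz constant at most $C\lambda^{h+1}$. So $q^\circ=n^{-1}\sum_i\varphi_\lambda(\cdot-\epsilon_i)$ satisfies $\|\hat q-q^\circ\|_\infty=O_{\Prob}(\lambda^{h+1}J^{-\beta})$. By Fourier inversion,
\[
\E\|q^\circ-q_\lambda\|_\infty\le n^{-1/2}\int e^{-\|t\|^2/(2\lambda^2)}\,dt\le C\lambda^hn^{-1/2}.
\]
Hence $\Omega_n=\{\|\hat q-q_\lambda\|_\infty\le J^{-\beta/2}\}$ has probability tending to one.

Both $\lambda$ and $1/\kappa$ are $J^{o(1)}$, so $J^{-\beta/2}\le\kappa$ for large $n$. On $\Omega_n$, \eqref{eq:tail} then gives
\[
\|\hat q-q_\lambda\|_1=2\int(q_\lambda-\hat q)_+\le2\int\min(q_\lambda,\kappa)\le C\lambda^{-3}.
\]
Lemma \ref{lem:affinity}(iii) with $\eta=1/2$ yields $|\hat\rho-2/\lambda-\rho_\lambda|\le C\lambda^{-3/2}$, which proves \eqref{eq:sandwich}. Finally, if $\|y-y'\|\le J^{-\beta/2}$, then
\[
|\hat L(y')-L(y)|\le\frac{|\hat q(y')-q_\lambda(y)|}{\kappa}\le\frac{C\lambda^{h+1}J^{-\beta/2}}{\kappa}\le\lambda^{-2}
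\]
for large $n$. This proves \eqref{eq:loss}.
\end{proof}

\end{document}
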